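# On Learning Page-Generating Scripts with and without Closing Delimiters

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised wrapper generation tries to recover the structure of a class of Web pages from randomly sampled pages. Crescenzi and Mecca solved this problem for union-free grammars in which every list and optional is marked by distinctive tags. We ask what is possible when disjunctions are allowed and no tag is distinctive. We model a page generator as a deterministic regular expression whose choices are independent coin tosses, and we call it *closed* if each list and each optional is followed by a fixed token.

We show that closed generators can be learned in quasi-polynomial time when lists have polynomial mean length and polylogarithmic nesting depth. The learner approximates the page distribution in total variation, and aligns the tokens of almost all pages into columns. Its output is a program rather than an expression. Disjunctions and optionals may be nested without limit, their probabilities are arbitrary, and states need not be distinguishable. In particular, all series-parallel probabilistic deterministic automata are learnable in quasi-polynomial time.

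We also show that closing tokens cannot simply be dropped. Over alphabets of polynomial size, learning an evaluator for the distribution of a deterministic regular expression is as hard as learning parity with noise, even when lists are not nested.

## 1 Introduction

A data-intensive Web site prints the records of a database by means of a script. A *wrapper* undoes this process: it finds which pieces of different pages are values of the same field. Labeling pages by hand is expensive, so one would like to compute the wrapper from unlabeled pages. This paper studies which scripts allow this.

### 1.1 Background

Crescenzi and Mecca [14], building on Grumbach and Mecca [17], gave a first answer. Their *prefix mark-up languages* can be inferred in polynomial time from any *rich* sample, that is, a sample that exercises every list, optional and attribute. They support this notion by a calculation in which the choices of the script are independent, so that a few random pages are likely to be rich.

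The result has two restrictions. First, the script has no disjunctions, which is the reason for the one failure in their experiments. Second, the tags must expose the structure: they are balanced, and the tags of a list or optional may not occur in the delimiters of its child.

A natural candidate for removing both restrictions is the class of *deterministic* regular expressions [9], which can be parsed in one pass and on which DTDs and XML Schema are based. This class is not identifiable in the limit from positive data [5]. However, that result does not say what can be learned from random pages.

### 1.2 The Legacy of Probabilistic Automata

A deterministic expression with random choices is a probabilistic deterministic finite automaton (PDFA). Learning general PDFAs is as hard as learning parity with noise [21]. The standard positive results therefore assume that different states are statistically far apart in a specific sense [24, 13, 4], or that certain matrices are well conditioned [20].

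Neither kind of result settles our question. The hard automaton of [21] keeps a bit in memory by crossing between two tracks, and nested conditionals and loops offer no direct way to do so. On the other hand, very simple scripts have states that are exponentially close in the sense used by state-merging algorithms (Section 5.1).

## 2 Overview and Contributions

Consider a list of books, each of which has either a price or a note:

`<UL> (<LI> #PCDATA (<B> #PCDATA </B> | <I> #PCDATA </I> <BR/>) </LI>)+ </UL>`

This script is closed, because its list always ends with the token `</UL>`. Closedness does not require that token to be reserved for the purpose. For instance, let $X=(0|1)$ print a fair bit. The script $(0X|1XXX)(0XXXX|1X)\cdots$ is closed too. Its tokens are random bits, and nothing on the page shows where a field ends.

We prove the following results, all for scripts with independent choices:

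- Closed scripts of size $n$, whose lists have mean length at most $L$ and nesting depth at most $s$, can be modeled and aligned with error $\varepsilon$ in time $\exp\big(((s+1)\log(2nL/\varepsilon))^{O(1)}\big)$ (Theorem 3).
- As the core case, every PDFA with a series-parallel transition graph is learnable in total variation in quasi-polynomial time (Theorem 2).
- Without closedness, modeling is as hard as learning parity with noise. This holds for $s=1$, over an alphabet of polynomial size, and although polynomially many pages form a rich sample (Theorem 1).

The positive results rest on two ideas. The *expected remaining length* of a page determines a canonical alignment of all pages. A method of discarding doubtful pages then lets us learn this alignment from left to right, with errors that add up instead of multiplying.

These are complexity results. The exponent is large, the algorithm has not been implemented, and the learned wrapper is not a regular expression. Whether closed scripts with arbitrarily deep lists are learnable in quasi-polynomial time remains open.

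Sections 3 and 4 define the problem, and Section 5 proves the lower bound. Section 6 explains the algorithm informally and Section 7 specifies it. Section 8 states its guarantees, which are proved in Appendix A. Section 9 discusses related works.

## 3 Preliminary Definitions

**Scripts.** Pages are strings over a known token alphabet $\Sigma$. As in [14], a data value counts as one token, `#PCDATA`. A *script* is a regular expression built from tokens by concatenation, disjunction $F|G$, optionals $F?$, and lists $F^*$ and $F^+$. Every operator other than concatenation carries a probability in $(0,1)$. It uses independent coins of that bias to choose a side, to print its body, or to iterate again. A script $E$ thus defines a distribution $D_E$ on pages.

The *size* of a script is its number of token occurrences. A script is *deterministic* if the tokens read so far, together with the next one, determine which occurrence prints that next token [9]. We write $\mathit{first}(F)$ for the set of tokens that can begin a string of $F$.

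**Polynomials.** Let $U$ be the uniform distribution on $\{0,1\}^d$. A *parity* of degree $|S|$ is a function $\chi_S(u)=(-1)^{\sum_{i\in S}u_i}$. We use Braverman's theorem [8], as improved in [25, 18], in the form stated in [22, Theorem 4.2].

**Fact 1 (Sandwiching)** *Let $C\subseteq\{0,1\}^d$ be recognized by an AND/OR/NOT circuit of unbounded fan-in, size $S$ and depth $t$, and let $0<\zeta\le1/2$. There are polynomials $p^-\le 1_C\le p^+$ of degree $(\log S)^{O(t)}\log(1/\zeta)$ with $\mathbb E_U[p^+-p^-]\le\zeta$.*

## 4 Problem Formalization

### 4.1 Closed Scripts

**Definition 1 (Closed Scripts)** *Closed scripts are generated by the following rules, where $F$ and $G$ are closed:*

1. *every token is closed;*
2. *$F\cdot G$ is closed;*
3. *$F|G$ is closed if $\mathit{first}(F)\cap\mathit{first}(G)=\emptyset$;*
4. *$F?\cdot a$, $F^*\cdot a$ and $F^+\cdot a$ are closed if $a$ is a token outside $\mathit{first}(F)$.*

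*A script that uses only rules 1–3 is* series-parallel.

Closed scripts are deterministic. Every prefix mark-up encoding of a type [14, Definition 9] is closed: the end delimiter of a list or optional is nonempty, and it cannot begin like the child. Definition 1 adds disjunctions and drops the other conditions on tags.

A series-parallel script is a PDFA with one source and one sink. A token is an edge. Concatenation glues the sink of $F$ to the source of $G$, and disjunction glues the two sources and the two sinks. Conversely, every PDFA whose graph is built in this way, and which stops at the sink, is such a script.

We write $P(v,a)$ for the probability that state $v$ prints $a$. Each subexpression gives a *block* of the graph. A walk from an interior state of a block can leave the block only through its sink.

### 4.2 Modeling and Alignment

A *place* is a token occurrence of the script, together with the iteration numbers of the lists whose bodies contain it. An example is "the price of the third book".

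**Definition 2 (Model)** *An $\varepsilon$-model of $E$ is a program that evaluates a function $H\ge0$ on pages such that*
$$\sum_xH(x)\le1\qquad\text{and}\qquad\sum_x\max(0,D_E(x)-H(x))\le\varepsilon .$$

The last sum is the total variation distance, once the missing mass of $H$ is assigned to a failure outcome.

**Definition 3 (Alignment)** *A program $\varepsilon$-aligns $E$ if there is a map $\mathit{col}$ from places to a linearly ordered set of columns with the following property. With probability at least $1-\varepsilon$ over a page, the program labels every token with the column of its place, and these labels increase strictly along the page.*

On the aligned pages, each field lands in a single column, and two fields that occur in one page never share a column. Mutually exclusive fields may share one. Random pages cannot tell whether they should, since $aF|bF$ and $(a|b)F$ have the same distribution.

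## 5 Wrapper Generation as a Distribution Learning Problem

### 5.1 Limitations of Known Approaches

In $0X^m0\,|\,1X^m1$, the two states reached after one token have disjoint futures. Yet the probabilities they give to any string or prefix differ by at most $2^{-m}$. The bounds of [24, 13, 4] are polynomial in the inverse of this gap, so they are exponential here.

Polynomial time is also an unlikely goal. Fix a noise rate $\eta\in(0,1/2)$ and put $\rho=1-2\eta$. A *noisy parity example* for a secret $\omega\in\{0,1\}^k$ is a pair $(z,y)$, where $z\in\{0,1\}^k$ is uniform and $y=\pm1$ has conditional mean $\rho(-1)^{\langle\omega,z\rangle}$. The problem $\mathrm{LPN}_k$ is to distinguish a source of such examples from one in which $y$ is a fair coin. The best known running time is $2^{O(k/\log k)}$ [7].

If $\omega$ has weight $\lceil\log_2k\rceil$, a series-parallel script of size $O(k^2)$ prints these examples: it branches at each relevant bit, and the branches meet only at the end. A polynomial-time learner would therefore solve this sparse case, for which known algorithms take time $k^{\Omega(\log k)}$ [26].

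### 5.2 Hardness without Closing Tokens

A much stronger barrier appears when a list may be ended by one of several tokens.

**Theorem 1 (Hardness)** *For every $k\ge2$ there is a family of deterministic scripts of size $O(k^6)$, over $k+5$ tokens, with these properties.*

1. *Lists are not nested, and their mean length is $O(k^4)$.*
2. *Every token occurrence is used by a random page with probability $k^{-O(1)}$.*
3. *Suppose that an algorithm, given random pages of any script of the family, outputs a $1/4$-model with probability at least $0.9$. Suppose that the algorithm and the model run in time $t(k)=2^{o(k)}$. Then $\mathrm{LPN}_k$ can be solved with bounded error in time $t(k)k^{O(1)}$.*

So these scripts have no quasi-polynomial learner unless LPN has a quasi-polynomial algorithm.

The construction stores a parity in the nesting depth of the script. Let $M=4096k^4$. The tokens are $a_0,\dots,a_k$, a tick $\bullet$, a stop sign $!$, and two labels $\oplus,\ominus$, which we read as $\pm1$. Put $\omega_0=0$. Let $A$ be the disjunction of the $a_i$ with $\omega_i=0$, and let $\Gamma$ be the disjunction of $\bullet$ and the $a_i$ with $\omega_i=1$. Define
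$$E_w=A^*\big(\,!\,(\oplus|\ominus)\ \big|\ \Gamma\cdot E_{w+1}\big)\quad(0\le w<M),\qquad E_M=(A|\Gamma)^*\,!\,(\oplus|\ominus).$$
These scripts are deterministic, and $E_0$ has size $O(k^5)$.

We choose the probabilities so that the tokens up to the stop sign are independent. Each is $!$ with probability $1/M$. Otherwise it is a uniform letter $a_i$ with probability $1/(16k^2)$, and a tick with the remaining probability. The label printed at level $w$ has mean
$$\beta(w)=\frac{\rho}{3}(-1)^w\psi(w),\qquad \psi(w)=\Big(\frac{4w(M-w)}{M^2}\Big)^k .$$
In a page of $E_0$, the level $w$ is the number of tokens from $\Gamma$, capped at $M$. A page of $E_M$ has the same text and a fair label, so its distribution does not depend on $\omega$.

**Lemma 1** *There is a polynomial-time randomized map, independent of $\omega$, that turns a noisy parity example into a page of $E_0$, and an example with a fair label into a page of $E_M$, both up to total variation $2^{-\Omega(k)}$.*

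PROOF: First draw the number $\ell$ of tokens before the stop sign, and the positions of the $m$ letters among them. Call the outcome *central* if $M/32\le\ell\le M$ and $4k^2\le m\le512k^2$.

If it is not central, fill in uniform letters and a fair label. This causes error $2^{-\Omega(k)}$, for the following reasons.

- If $\ell<M/32$, then $\psi(w)\le8^{-k}$.
- If $\ell>M$, then except with probability $e^{-\Omega(k^2)}$ the first $M$ tokens include at most $512k^2\le M/32$ letters. In that case $w\ge31M/32$, and again $\psi(w)\le8^{-k}$.
- Otherwise $m$ is binomial with mean between $8k^2$ and $256k^2$. It leaves its range with probability $e^{-\Omega(k^2)}$.

Now consider a central outcome. Let $d_i$ be the $i$-th forward difference of $\psi$ at $\ell-m$, for $0\le i\le2k$. The polynomial $\psi$ has degree $2k$ and is bounded by 1 on $[0,M]$. By Markov's inequality for polynomials, each differentiation multiplies the bound by at most $2(2k)^2/M=1/(512k^2)$. Since $d_i$ is a value of $\psi^{(i)}$ on $[\ell-m,\ell]$,
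$$\sum_{i\le2k}\binom mi|d_i|\le\Big(1+\frac1{512k^2}\Big)^m<3 .$$
We can therefore select each set $J$ of at most $2k$ letter positions with probability $|d_{|J|}|/3$. With the leftover probability, use uniform letters and a fair label.

If $J$ is selected, choose a uniform subset $J'\subseteq J$ and put uniform letters there. Let $(z,y)$ be the given example. Fill the other $m'=m-|J'|$ letter positions uniformly, conditioned on the counts of $a_1,\dots,a_k$ among them being $z$ modulo 2. This takes polynomial time by dynamic programming, because the number of completions depends only on how many positions remain and how many parities are wrong. Finally, print the label
$$\operatorname{sign}(d_{|J|})\,(-1)^{\ell-m+|J'|}\,y .$$

We have $m'\ge k(k+1)$. So the parity vector of $m'$ unconditioned letters has all its nontrivial Fourier coefficients bounded by $(1-\frac2{k+1})^{m'}\le e^{-2k}$, and its law is within $2^ke^{-2k}\le2^{-k}$ of uniform. At this cost we may assume that $z$ has that law. Then all letters are uniform, mutually independent, and independent of $(J,J')$.

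Fix the letters. Let $e_j\in\{0,1\}$ be the secret bit of the letter at position $j$, and let $Z=\sum_je_j$, so that $w=\ell-m+Z$. The mean of $y$ is $\rho(-1)^{\sum_{j\notin J'}e_j}$, and
$$\mathbb E_{J'}\Big[(-1)^{|J'|+\sum_{j\notin J'}e_j}\Big]=(-1)^Z\prod_{j\in J}\frac{1-(-1)^{e_j}}2=(-1)^Z\prod_{j\in J}e_j .$$
By Newton's interpolation formula, the printed label has mean
$$\frac\rho3(-1)^w\sum_{i\le 2k}d_i\binom Zi=\frac\rho3(-1)^w\psi(w)=\beta(w).$$
If $y$ is fair, so is the printed label. □

PROOF OF THEOREM 1: The family consists of the $k$-fold concatenations $E_0^k$, one for each $\omega$, together with $E_M^k$. Property 1 is immediate.

At each level below $M$, the script stops before advancing with a probability between $1/M$ and $2/M$. So every level is reached with probability at least $(1-2/M)^M\ge1/10$, which gives property 2. It also follows that every level is the last one with probability at least $1/(10M)$.

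For $|w-M/2|\le M/(4\sqrt k)$ we have $\psi(w)\ge3/4$. Hence $\mathbb E[\beta(w)^2]=\Omega(1/\sqrt k)$. The Bhattacharyya coefficient of $D_{E_0}$ and $D_{E_M}$ is
$$\mathbb E\Big[\tfrac12\big(\sqrt{1+\beta}+\sqrt{1-\beta}\big)\Big]\le1-\tfrac18\mathbb E[\beta^2].$$
This coefficient is multiplicative over independent copies. Thus $E_0^k$ and $E_M^k$ are at total variation distance $1-e^{-\Omega(\sqrt k)}$.

Run the learner on pages produced by Lemma 1. The total simulation error is $o(1)$. Let $H$ be the model it returns, and let $D'$ be the known distribution of $E_M^k$. When the learner succeeds, the distance of $H$ from $D'$ is at most $1/4$ for fair labels, and at least $3/4-o(1)$ for noisy parities. This distance equals $\mathbb E_{x\sim D'}\max(0,1-H(x)/D'(x))$, so a constant number of evaluations separates the two cases. □

## 6 The Alignment Technique

We now describe the learner informally, for series-parallel scripts.

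### 6.1 Heights and Addresses

Let $\tau(v)$ be the expected number of tokens still to be printed from state $v$. Think of it as a height. The interior of a block is strictly higher than the sink of the block.

While reading a page, keep a stack of heights. On entering a state, pop all larger heights and push the new one. Leaving a block then erases every trace of its interior. As a result, the stack depends only on the current state. We call it the *address* of that state.

For example, take $(0X|1XXX)X$ with fair choices:

| First token | Heights | Stacks |
|---|---|---|
| 0 | 4, 2, 1, 0 | (4), (2), (1), (0) |
| 1 | 4, 4, 3, 2, 1, 0 | (4), (4,4), (3), (2), (1), (0) |

Both kinds of page finish the disjunction at address (1). Addresses will be our columns.

This is where closing tokens matter. Leaving a closed list lowers the height and clears the record of its iterations. In Section 5.2, iterating and advancing lead to states of the same height.

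### 6.2 Learning the Heights

Heights are not printed, but the actual remaining length of a page is an unbiased estimate of the current height. Similarly, the next token is an unbiased observation of the transition probabilities.

Suppose the pages are aligned up to some column. We replace each token by a random *seed* from an interval whose length reflects the probability of the token. The seeds are then nearly uniform and independent, and the current state is a small decision tree in them. So the next height can be learned by regression, and the alignment advances by one column.

### 6.3 Keeping Errors from Multiplying

Some states are too rare to be seen, so some pages will be misaligned. These pages corrupt the next regression. If each step multiplied the error even by two, we would need exponentially many samples.

We therefore separate *discarded* pages from *undetected* errors. Each step fits an accurate but complicated predictor, and then a simple decision list that imitates it. Pages on which the two disagree are discarded. Among the surviving pages, "no error so far" means that some decision lists agree with some decision trees. This condition is a constant-depth circuit in the seeds.

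The learner does not know this circuit. By Fact 1, however, it can calibrate the next predictor against all such circuits at once. Old errors then increase the number of discarded pages, but they do not enter the bound on new undetected errors.

## 7 The Algorithm

### 7.1 Preliminary Definitions

The input consists of $\varepsilon\in(0,1)$, the alphabet $\Sigma=\{a_1,\dots,a_{|\Sigma|}\}$, and an integer $N$ larger than both $|\Sigma|$ and the size of the script. There are then at most $N$ states. Set
$$\varepsilon_1=\frac{\varepsilon}{600N^2},\qquad b=\Big\lceil\frac{2N}\varepsilon\Big\rceil,\qquad B=2^{\lceil\log_2(Nb/\varepsilon_1)\rceil},\qquad\kappa=\frac1{200N^2B},$$
$$r=\lceil\log_2N\rceil,\qquad T=(NB+1)^r,\qquad Q=\Big\lceil\frac{T\ln(T(B+1)^N+1)+\ln(100N)}{\varepsilon_1}\Big\rceil,$$
$$\delta=\frac1{200N^2Q},\qquad\zeta=\frac{\delta\kappa}{32N^2B},\qquad \ell=\Big\lceil(\log T)^{c}\log\frac1\zeta\Big\rceil,\qquad\Lambda=(N\log_2B+1)^\ell,\qquad\theta=\frac\zeta\Lambda .$$
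Here $c$ is a sufficiently large absolute constant. Seeds belong to $[B]=\{1,\dots,B\}$, which we identify with $\{0,1\}^{\log_2B}$.

**Signatures.** For a state $v$, put $y_0(v)=\tau(v)/N$, and put $y_i(v)=\sum_{i'\le i}P(v,a_{i'})$ for $1\le i\le|\Sigma|$. At the sink all these numbers are 0.

The algorithm draws $\xi$ uniformly from the odd multiples of $1/(200N^2)$ in $(0,1)$, and it rounds by $\mathrm{rnd}(y)=\lfloor By+\xi\rfloor$. The *signature* $\sigma(v)$ is the vector of all $\mathrm{rnd}(y_i(v))$. Write it as $(h;c_1,\dots,c_{|\Sigma|})$, and call $h=h(v)$ the *height*.

With $c_0=0$, define $I(\sigma,a_i)=\{c_{i-1}+1,\dots,c_i\}$. For a state other than the sink, these intervals partition $[B]$. Tokens of probability zero have empty intervals, and
$$P(v,a)<\frac{|I(\sigma(v),a)|+1}{B}.\tag{1}$$

**Stacks.** A *stack* is a nondecreasing sequence of integers. The operation $\mathsf{push}(S,h)$ deletes the entries larger than $h$ and appends $h$. Write $S\prec S'$ if $S$ is a proper prefix of $S'$, or if $S$ has the larger entry at the first position where they differ. This is a linear order, and $S\prec\mathsf{push}(S,h)$ always holds.

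**Decision lists.** A *term* is a conjunction of at most $r$ tests of the form $u_i=z$, with $i\le N$ and $z\in[B]$. There are at most $T$ terms. A *decision list* is a sequence of pairs (term, label). It returns the label of the first satisfied term, or the zero vector if there is none.

Rivest's algorithm [23] repeatedly picks a term that is satisfied by some remaining examples, all with the same label, and removes those examples. If any list is consistent with the examples, it finds one with at most $T$ pairs. Indeed, the first term of a consistent list that is satisfied by a remaining example is always a valid pick.

### 7.2 Wrappers

A wrapper consists of an initial signature and a sequence of *stages* $(\alpha_j,A_j,g_j)$. Here $\alpha_j$ is a stack, $A_j\subseteq[B]^j$ is given by a program, and $g_j$ is a decision list on $[B]^j$.

A *run* on a page keeps a signature $\sigma$ and a stack $S$. The stack initially contains just the height of the initial signature. Stage $j$ has three steps.

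1. If $S\prec\alpha_j$, discard the page.
2. If $S\succ\alpha_j$, draw $u_j$ uniformly from $[B]$. If $S=\alpha_j$, read the next token $a$ and draw $u_j$ uniformly from $I(\sigma,a)$. In the latter case, discard the page if there is no next token or if $|I(\sigma,a)|<b$.
3. If $u=(u_1,\dots,u_j)\notin A_j$, discard the page. Otherwise set $\sigma=g_j(u)$. If a token was read, push the height of $\sigma$ on $S$ and label the token with the new stack.

After the last stage, the run *accepts* if $S=(0)$ and the page is exhausted.

For a run that survives step 2 of stage $j$, let $Y_0$ be the number of unread tokens divided by $N$. Let $Y_i$ indicate that there is a next token and that it is among $a_1,\dots,a_i$. We denote by $\mu_j$ the law of $(u,Y)$ on a random page.

Discarded runs contribute no mass, so $\mu_j$ has total mass at most 1. We never renormalize such measures; a draw may simply return nothing.

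### 7.3 Procedures calibrate and predict

The first procedure is the multicalibration algorithm of [19]. It receives draws from a measure $\nu$ of mass at most 1 on pairs $(u,y)$, with $y\in[0,1]$. It also receives a partition of $[0,1]$ into intervals called *bins*.

**Procedure calibrate.** Start with $f=0$ and repeat the following. Using fresh draws, estimate within $\theta/4$ all the numbers
$$\int 1[f(u)\in J]\,\chi(u)\,(y-f(u))\,d\nu,\tag{2}$$
where $J$ is a bin and $\chi$ is a parity of degree at most $\ell$. If all estimates are below $3\theta/4$ in absolute value, return $f$. Otherwise take an offending pair $(J,\chi)$. Add $\pm\frac\theta2\,1[f\in J]\chi$ to $f$, with the sign of the estimate, and clip the result to $[0,1]$. Abort after more than $4/\theta^2$ updates.

**Procedure predict($\mu$).**

1. Let $\nu$ be half of the $u$-marginal of $\mu$, with label 1, plus half of $U$, with label 0. Calibrate $\nu$ with the bins $[0,0.9]$ and $(0.9,1]$, obtaining $\pi$. Put $W=\{u:\pi(u)\le0.9\}$.
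2. For each $i$, calibrate the restriction of $\mu$ to $W$, with label $Y_i$ and with the level sets of $\mathrm{rnd}$ as bins. Let $f_i$ be the result.
3. Return $W$ and the function $\varphi(u)=(\mathrm{rnd}(f_i(u)))_i$.

### 7.4 Algorithm align

Draw $\xi$. Estimate each $y_i(\text{source})$ within $\kappa/2$, and round the estimates to obtain the initial signature. Then repeat the following for $j=1,2,\dots$, always on fresh pages.

- **(a)** For all stacks $S$, estimate within $\varepsilon_1$ the probability that a run survives the first $j-1$ stages with stack $S$. Let $\alpha_j$ be the $\prec$-least stack other than $(0)$ whose estimate is at least $2\varepsilon_1$. If there is none, leave the loop.
- **(b)** Compute $(W,\varphi)=\mathsf{predict}(\mu_j)$.
- **(c)** Make $Q$ draws from $\mu_j$. Keep those with $u\in W$ and label them by $\varphi(u)$. Compute a consistent decision list $g_j$ by Rivest's algorithm.
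- **(d)** Put $A_j=\{u\in W:\varphi(u)=g_j(u)\}$ and append the stage $(\alpha_j,A_j,g_j)$.

Abort if step (c) fails or if an $N$-th stage would be appended.

Finally, freeze the coins of the wrapper. For each stage and each interval length $m\le B$, draw once and for all the element of $\{1,\dots,m\}$ that selects the seed.

The resulting wrapper is deterministic. If it accepts $x$, let $H(x)$ be the product of the numbers $|I(\sigma,a)|/B$ over the tokens read. Otherwise let $H(x)=0$.

## 8 Correctness and Complexity

**Theorem 2 (Series-Parallel Scripts)** *Let $E$ be a series-parallel script with arbitrary probabilities, whose size and alphabet size are less than $N$. Algorithm* align *uses time and pages at most $\exp\big((\log(N/\varepsilon))^{O(1)}\big)$. With probability at least $0.92$, its output $\varepsilon$-aligns $E$ and defines an $\varepsilon$-model of $E$. The model can be evaluated and sampled within the same time bound.*

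**Theorem 3 (Closed Scripts)** *Let $E$ be a closed script whose size and alphabet size are at most $n$. Suppose that its lists are nested at most $s$ deep, and that each has mean length at most $L$, where $L\ge1$. Given $n,s,L,\varepsilon$ and random pages, one can compute, with probability at least $0.9$, a wrapper that $\varepsilon$-aligns $E$ and defines an $\varepsilon$-model of $E$. The time needed to learn the wrapper, and to run it, is*
$$\exp\Big(\big((s+1)\log(2nL/\varepsilon)\big)^{O(1)}\Big).$$

The hidden constants are absolute. Both proofs are in Appendix A.

For $s=1$ and polynomial $L$, Theorems 1 and 3 concern classes that differ only in closedness. If LPN requires time $2^{k^{\Omega(1)}}$, then closing tokens reduce the cost of modeling from $2^{n^{\Omega(1)}}$ to quasi-polynomial.

## 9 Related Works

**Wrapper generation.** The closest work is [14], from which we take the problem and the view of pages as random instances. Its algorithm is exact and polynomial, and it works for any rich sample. Ours is approximate and slower, and it needs independent choices, but it handles disjunctions and does not need distinctive tags. Other approaches use token frequencies [2] or small grammars [11]. The worst-case complexity of schema inference with nullable attributes is studied in [27].

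**Regular expressions.** Bex et al. [5] identify deterministic expressions in the limit when each symbol occurs a bounded number of times, and they give a probabilistic heuristic. Attias et al. [3] prove hardness of learning general regular expressions from labeled examples. Theorem 1 concerns deterministic expressions and their own output distribution. Its automata resemble those of shuffle ideals, whose supervised learnability is studied in [1]. Its languages are trivial, so it makes no claim about identifying the language alone.

**Distribution learning.** Reducing noisy parity to PDFA learning is the idea of Kearns et al. [21]. What is new in Theorem 1 is that a chain of states with self-loops can simulate their two crossing tracks. Oscillating signals under smooth envelopes also appear in lower bounds for mean-based trace reconstruction [15]. Quasi-polynomial algorithms are known for mixtures of subcubes [12], where the coordinates are aligned in advance. We know of no earlier subexponential bound for all series-parallel PDFAs.

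**Tools.** The conversion of trees to decision lists is due to Blum [6]. The combination of outlier removal with sandwiching polynomials comes from [16, 22]. Step 1 of predict is related to the derivation of dense model theorems from multicalibration [10]. Monotone stacks and randomly shifted rounding are standard. Our additions are the addresses derived from expected lengths, and the use of a simple imitating hypothesis to keep the event "no earlier error" of constant depth.

## References

[1] Angluin, D., Aspnes, J., Eisenstat, S., and Kontorovich, A. On the learnability of shuffle ideals. *JMLR 14* (2013).

[2] Arasu, A., and Garcia-Molina, H. Extracting structured data from Web pages. In *SIGMOD* (2003).

[3] Attias, I., Reyzin, L., Srebro, N., and Vardi, G. On the hardness of learning regular expressions. arXiv:2510.04834 (2025).

[4] Balle, B., Castro, J., and Gavaldà, R. Learning probabilistic automata: A study in state distinguishability. *Theoretical Computer Science 473* (2013).

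[5] Bex, G. J., Gelade, W., Neven, F., and Vansummeren, S. Learning deterministic regular expressions for the inference of schemas from XML data. *ACM Transactions on the Web 4* (2010).

[6] Blum, A. Rank-r decision trees are a subclass of r-decision lists. *Information Processing Letters 42* (1992).

[7] Blum, A., Kalai, A., and Wasserman, H. Noise-tolerant learning, the parity problem, and the statistical query model. *JACM 50* (2003).

[8] Braverman, M. Polylogarithmic independence fools AC⁰ circuits. *JACM 57* (2010).

[9] Brüggemann-Klein, A., and Wood, D. One-unambiguous regular languages. *Information and Computation 142* (1998).

[10] Casacuberta, S., Dwork, C., and Vadhan, S. Complexity-theoretic implications of multicalibration. In *STOC* (2024).

[11] Cetorelli, V., Atzeni, P., Crescenzi, V., and Milicchio, F. The smallest extraction problem. *PVLDB 14* (2021).

[12] Chen, S., and Moitra, A. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC* (2019).

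[13] Clark, A., and Thollard, F. PAC-learnability of probabilistic deterministic finite state automata. *JMLR 5* (2004).

[14] Crescenzi, V., and Mecca, G. On automatic information extraction from large Web sites. Tech. Rep. RT-DIA-76-2003, Università Roma Tre (2003).

[15] De, A., O'Donnell, R., and Servedio, R. Optimal mean-based algorithms for trace reconstruction. In *STOC* (2017).

[16] Goel, S., Shetty, A., Stavropoulos, K., and Vasilyan, A. Tolerant algorithms for learning with arbitrary covariate shift. arXiv:2406.02742 (2024).

[17] Grumbach, S., and Mecca, G. In search of the lost schema. In *ICDT* (1999).

[18] Harsha, P., and Srinivasan, S. On polynomial approximations to AC⁰. *Random Structures & Algorithms 54* (2019).

[19] Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML* (2018).

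[20] Hsu, D., Kakade, S., and Zhang, T. A spectral algorithm for learning hidden Markov models. *JCSS 78* (2012).

[21] Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R., and Sellie, L. On the learnability of discrete distributions. In *STOC* (1994).

[22] Klivans, A., Stavropoulos, K., and Vasilyan, A. Learning constant-depth circuits in malicious noise models. arXiv:2411.03570 (2024).

[23] Rivest, R. Learning decision lists. *Machine Learning 2* (1987).

[24] Ron, D., Singer, Y., and Tishby, N. On the learnability and usage of acyclic probabilistic finite automata. *JCSS 56* (1998).

[25] Tal, A. Tight bounds on the Fourier spectrum of AC⁰. In *CCC* (2017).

[26] Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM 62* (2015).

[27] Yang, G., Ramakrishnan, I. V., and Kifer, M. On the complexity of schema inference from Web pages in the presence of nullable data attributes. In *CIKM* (2003).

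## A Proof of the Correctness Theorems

There are at most $N^2$ numbers $y_i(v)$. For each of them, at most one of the $100N^2$ values of $\xi$ puts $By_i(v)+\xi$ at distance less than $1/(200N^2)$ from an integer. So, with probability at least $0.99$,
$$\mathrm{rnd}(z)\ne\mathrm{rnd}(y_i(v))\ \Longrightarrow\ |z-y_i(v)|\ge\kappa\qquad\text{for all }v,i,z.\tag{3}$$
We assume (3) from now on.

### A.1 The Structure of the Script

**Lemma 2 (Addresses)** *Push the heights of the states of a path from the source to $v$ onto an empty stack. The result, $\mathit{addr}(v)$, depends only on $v$. Addresses increase strictly along every path, and the sink has address $(0)$.*

PROOF: If $v$ is interior to a block with sink $w$, then $\tau(v)\ge\tau(w)+1$. Since $B\ge N$, this gives $h(v)>h(w)$. Moreover,
$$\mathsf{push}(\mathsf{push}(S,h'),h)=\mathsf{push}(S,h)\qquad\text{whenever }h'>h.$$
Hence every complete traversal of the block turns the stack $S$ held at its source into $\mathsf{push}(S,h(w))$.

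We now show, by induction on blocks, that the stack at a state $v$ of a block depends only on $v$ and on the stack at the source of the block. This is clear if $v$ is the source, and it was just proved for the sink. An interior state of $F|G$ belongs to only one side, where induction applies. For $F\cdot G$, the stack at the middle state is determined, and induction applies to the factor that contains $v$.

Monotonicity follows from $S\prec\mathsf{push}(S,h)$. The sink of the script is the only state of height 0, so its address is $(0)$. □

Let $\alpha_1\prec\dots\prec\alpha_j$ be addresses of states other than the sink. For $u\in[B]^j$, give the seed $u_i$ to the address $\alpha_i$, and the seed 1 to every other address. The *walk of $u$* starts at the source. At a state $v$, it follows the token whose interval contains the seed of $\mathit{addr}(v)$.

Let $v_j(u)$ be the first state of this walk whose address is $\succ\alpha_j$, and let $v_0$ be the source. For $i<j$, the state $v_i(u)$ depends only on $u_1,\dots,u_i$.

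**Lemma 3** *The function $v_j$ is computed by a decision tree with at most $N$ leaves and with queries of the form "$u_i\in Z$", where $Z\subseteq[B]$. The function $\sigma(v_j(\cdot))$ is computed by a decision list.*

PROOF: Consider a block whose source has address $\preceq\alpha_j$ and whose sink has address $\succ\alpha_j$. The whole script is such a block. We build a tree, with at most one leaf per edge, that is correct for all $u$ whose walk traverses the block.

- For an edge, output its sink.
- For a concatenation, exactly one factor satisfies the same condition on addresses. Use its tree.
- For a disjunction, the seed at the source determines the side. This is either one query or a constant choice. Continue with the tree of that side.

Next, a tree with $t$ leaves has a list that ends with the empty term and whose terms have at most $\log_2t$ tests. To see this, suppose that the root sends $u_i\in Z$ to the subtree with fewer leaves. For every $z\in Z$, write down the list of that subtree, with the test $u_i=z$ added to each term. Then append the list of the other subtree. The bound follows by induction. □

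Suppose that the initial signature is correct. The *actual state* of a run is the state reached by the tokens it has read. Call a run *right* after stage $j$ if it has survived, and if after each stage $i\le j$ its signature was that of its actual state. The stack of a right run is the address of its actual state. Other surviving runs are *wrong*. Define
$$K=\{u\in[B]^j:\ g_i(u)=\sigma(v_i(u))\text{ for all }i<j\},\qquad C_v=\{u\in K:\ v_j(u)=v\}.$$

**Lemma 4** *The following hold at stage $j\le N$.*

1. *A run that survives step 2 was right after stage $j-1$ if and only if $u\in K$. In that case its actual state is $v_j(u)$.*
2. *For $u\in C_v$ we have $\mu_j(u)\le3U(u)$. If $\mu_j(u)>0$, then $\mathbb E[Y_i\mid u]=y_i(v)$ for all $i$.*
3. *Each $C_v$ has sandwiching polynomials of degree at most $\ell$ and error at most $\zeta$.*

PROOF: (1) Suppose that a run is right after stage $i-1$, with actual state $v_{i-1}(u)$, and that it survives step 2 of stage $i$. Its address was $\succeq\alpha_i$. If it was larger, the run does not move. If it was equal, the run reads the token whose interval contains $u_i$. In both cases the actual state is now $v_i(u)$. So, if the run survives step 3, it stays right exactly when $g_i(u)=\sigma(v_i(u))$. The claim follows by induction on $i$.

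(2) A vector $u\in K$ determines the tokens read. Obtaining $u$ therefore depends only on that prefix of the page and on the coins of the wrapper. Given $u$, the rest of the page is generated from $v$, which proves the statement about $Y$.

A stage that reads no token contributes a factor $1/B$ to the probability of $u$. A stage that reads $a$ in state $v'$ contributes at most $P(v',a)/|I(\sigma(v'),a)|$, with an interval of length at least $b$. By (1), this is at most $(1+1/b)/B$. Finally, $(1+1/b)^N\le3$.

(3) The queries of Lemma 3 are disjunctions of at most $B$ conjunctions of bit tests. Each $g_i$ has at most $T$ pairs. Thus the conditions $v_i(u)=w$ and $g_i(u)=\sigma(w)$ have circuits of constant depth and size $T^{O(1)}$. The same is true of membership in $C_v$, which is
$$[v_j(u)=v]\ \wedge\ \bigwedge_{i<j}\ \bigvee_w\big([v_i(u)=w]\wedge[g_i(u)=\sigma(w)]\big).$$
The depth does not depend on $j$, so Fact 1 applies. □

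The complicated sets $A_i$ do not occur in this circuit. They only remove mass from $\mu_j$.

### A.2 One Prediction Step

**Lemma 5 (Calibration)** *With at most $B+1$ bins,* calibrate *can be implemented with $(NB\Lambda/\theta)^{O(1)}$ draws and operations. Except with probability $1/(200N^2)$, it returns a function for which all the numbers (2) are at most $\theta$ in absolute value.*

PROOF: There are at most $\Lambda$ parities. By Hoeffding's inequality, polynomially many draws make all estimates accurate with the stated probability. An offending pair then has true correlation at least $\theta/2$.

So each update lowers $\int(y-f)^2d\nu$ by at least $\theta^2/2-\theta^2/4=\theta^2/4$, and clipping cannot raise it. This integral starts at no more than 1, so there are at most $4/\theta^2$ updates. The stopping rule gives the bound $\theta$. The function $f$ is evaluated by replaying the updates. □

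The next lemma is the central step. Its second bound does not depend on $\gamma$.

**Lemma 6 (Prediction)** *Let $\mu=\mu_j$, and suppose that $\mu(u\notin K)\le\gamma$. Except with probability $1/(100N)$, the output of* predict *satisfies*
$$\mu(u\notin W)\le2\gamma+\delta\qquad\text{and}\qquad\mu\big(u\in W\cap K,\ \varphi(u)\ne\sigma(v_j(u))\big)\le\delta .$$

PROOF: There are at most $N+1$ calls of calibrate. Assume that they all succeed. Let $V$ be either $W$ or its complement $\overline W$. The first call gives, for every parity $\chi$ of degree at most $\ell$,
$$\Big|\int_V\chi\,(1-\pi)\,d\mu-\int_V\chi\,\pi\,dU\Big|\le2\theta.\tag{4}$$

Taking $V=\overline W$ and $\chi=1$, we get $0.9\,U(\overline W)\le0.1\,\mu(\overline W)+2\theta$. By Lemma 4(2),
$$\mu(\overline W)\le3U(\overline W)+\gamma\le\tfrac13\mu(\overline W)+\tfrac{20}3\theta+\gamma .$$
Hence $\mu(\overline W)\le\frac32\gamma+10\theta$, which proves the first bound.

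Now fix a state $v$. Let $p^-\le1_{C_v}\le p^+$ be the polynomials of Lemma 4(3), and put $q=p^+-p^-$. Both $q$ and $p^+$ are nonnegative, and their means under $U$ are at most $\zeta$ and 2 respectively. Their coefficients in the parity basis obey the same bounds. So the absolute values of these coefficients sum to at most $\Lambda$ and $2\Lambda$.

On $W$ we have $1-\pi\ge0.1$. Therefore (4) gives
$$\int_Wq\,d\mu\le10\int_Wq\,(1-\pi)\,d\mu\le10(\zeta+2\theta\Lambda)=30\zeta.\tag{5}$$

Fix a coordinate $i$ and a bin $J$ that does not contain $y_i(v)$. Let $Z=\{u\in W:f_i(u)\in J\}$. On $Z\cap C_v$, the conditional mean of $Y_i-f_i$ is $y_i(v)-f_i(u)$. It has constant sign, because $J$ is an interval. By (3), its absolute value is at least $\kappa$. Since $0\le p^+-1_{C_v}\le q$ and $|Y_i-f_i|\le1$, we obtain
$$\kappa\,\mu(Z\cap C_v)\le\Big|\int_Z1_{C_v}(Y_i-f_i)\,d\mu\Big|\le\Big|\int_Zp^+(Y_i-f_i)\,d\mu\Big|+\int_Wq\,d\mu .$$
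By the calibration of $f_i$ and by (5), the right side is at most $2\Lambda\theta+30\zeta=32\zeta$.

There are at most $N^2B$ triples $(v,i,J)$. Their total mass is at most $32\zeta N^2B/\kappa=\delta$. □

### A.3 Proof of Theorem 2

By (3) and Hoeffding's inequality, the initial signature is correct except with probability $0.01$. We prove the following invariant by induction on $j$:

> The stacks $\alpha_1\prec\dots\prec\alpha_j$ are addresses of states other than the sink, and a run is wrong after stage $j$ with probability at most $j\delta$.

The first part shows that fewer than $N$ stages are built. In each round we exclude four events, each of probability at most $1/(100N)$.

*Step (a).* By the Dvoretzky–Kiefer–Wolfowitz inequality, $O(\varepsilon_1^{-2}\log N)$ runs estimate the probabilities of all stacks simultaneously. Failure of this estimate is the first excluded event.

A selected stack has probability at least $\varepsilon_1>N\delta$, so some right run holds it. It is therefore the address of a state other than the sink, and it is $\succ\alpha_{j-1}$. Every address $\prec\alpha_j$ has probability less than $3\varepsilon_1$.

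*Step (b).* By the invariant and Lemma 4(1), Lemma 6 applies with $\gamma=N\delta$. Its failure is the second excluded event.

*Step (c).* A draw is kept with a label other than $\sigma(v_j(u))$ with probability at most $\gamma+\delta$. This happens to some draw with probability at most $2NQ\delta=1/(100N)$, which is the third event. Otherwise, by Lemma 3, Rivest's algorithm finds a consistent list, and all its labels are signatures of states.

There are at most $(T(B+1)^N+1)^T$ possible outputs. A list that disagrees with $\varphi$ on a subset of $W$ of mass more than $\varepsilon_1$ is consistent with the draws with probability at most $e^{-\varepsilon_1Q}$. By the choice of $Q$, outside a fourth event we have
$$\mu_j\big(u\in W,\ g_j(u)\ne\varphi(u)\big)\le\varepsilon_1 .$$

*Step (d).* A run that becomes wrong in this stage has $u\in W\cap K$ and $\varphi(u)=g_j(u)\ne\sigma(v_j(u))$. By Lemma 6, this has probability at most $\delta$. The invariant follows.

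We now count the right runs that are lost in one stage:

| Cause | Probability at most |
|---|---|
| address skipped in step 1 | $3N\varepsilon_1$ |
| short interval in step 2, by (1) | $Nb/B\le\varepsilon_1$ |
| $u\notin W$ | $2N\delta+\delta$ |
| $u\in W$ and $g_j(u)\ne\varphi(u)$ | $\varepsilon_1$ |
| the run becomes wrong | $\delta$ |

Since $(2N+2)\delta\le\varepsilon_1$, the sum is at most $(3N+3)\varepsilon_1$. When the loop ends, the right runs that are not at the sink have probability at most $3N\varepsilon_1$. So a run is right and accepts, except with probability at most
$$N(3N+3)\varepsilon_1+3N\varepsilon_1\le6N^2\varepsilon_1=\varepsilon/100 .$$

This probability is over both the page and the coins. By Markov's inequality, except with probability $0.02$ over the frozen coins, the wrapper is right and accepts on a set $G$ of pages with $D_E(G)\ge1-\varepsilon/2$. The failure probabilities add up to at most $0.01+0.01+0.04+0.02=0.08$.

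*Alignment.* On $G$, every token is labeled with the address of the state that its edge enters. By Lemma 2, this label depends only on the edge, and it increases strictly along the page.

*Model.* Run the wrapper and, whenever it asks for a token, supply $a$ with probability $|I(\sigma,a)|/B$, failing with any leftover probability. This process accepts with output $x$ with probability exactly $H(x)$. So $H$ can be sampled, and $\sum_xH(x)\le1$. For $x\in G$, inequality (1) gives
$$H(x)\ge(1+1/b)^{-N}D_E(x)\ge(1-\varepsilon/2)D_E(x).$$
Therefore $\sum_x\max(0,D_E(x)-H(x))\le\varepsilon$.

*Time.* The number $B$ is polynomial in $N/\varepsilon$. The numbers $T$, $Q$, $1/\delta$ and $1/\zeta$ are $\exp(O(\log^2(N/\varepsilon)))$. So $\ell$ is polylogarithmic, and $\Lambda$ and $1/\theta$ are quasi-polynomial. The programs of a stage take the seeds as input and do not call earlier stages. Hence the cost of a run is the sum of the costs of its stages, and the total cost is quasi-polynomial. □

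### A.4 Proof of Theorem 3

We may assume $s\le n$. Let $X=2nL/\varepsilon$ and $R=\lceil X^{c'}\rceil$, where $c'$ is a large absolute constant. Force every list to stop after at most $R$ iterations, and rewrite the script from the inside out:

- $F?\cdot a$ becomes $a\,|\,Fa$;
- $F^*\cdot a$ becomes $G_R$, where $G_0=a$ and $G_{i+1}=a\,|\,FG_i$;
- $F^+\cdot a$ becomes $FG_{R-1}$.

The new disjunctions inherit the probability of the operator that they replace. Since $a\notin\mathit{first}(F)$, the result $E'$ is series-parallel. Its size is less than $N=2n(R+1)^s+1$.

A list of mean length at most $L$ continues with probability at most $L/(L+1)$. One execution of it therefore exceeds $R$ iterations with probability at most $e^{-R/(L+1)}$. The truncated script executes at most $nR^s$ lists. Running both scripts with the same coins shows that their total variation distance is at most
$$\Delta=nR^se^{-R/(L+1)}.$$

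Run align with the parameters $N$ and $\varepsilon/2$, aborting if a page has $N$ or more tokens. Since $\log(N/\varepsilon)=O(c'X^2)$, the algorithm uses $m\le\exp((c'X)^{O(1)})$ pages. On the other hand, $R/(L+1)\ge X^{c'-1}$. For $c'$ large enough, we thus have $m\Delta\le0.01$ and $\Delta\le\varepsilon/2$.

The pages of $E$ can therefore be treated as pages of $E'$, at a cost of $0.01$ in the success probability. An $\varepsilon/2$-model of $E'$ is an $\varepsilon$-model of $E$.

For the alignment, consider a place of $E$ whose iteration numbers are at most $R$. It corresponds to a single edge of $E'$, unless it is a closing token. The copies of a closing token all enter the sink of the same block. In both cases the place determines the state entered, and hence the column. The correctly aligned pages have probability at least $1-\varepsilon/2-\Delta\ge1-\varepsilon$ under $D_E$.

Finally, $\log(N/\varepsilon)=O((s+1)\log X)$, so Theorem 2 gives the stated running time. □
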